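# Generic well-posedness of perturbed Chebyshev center problems for bounded sequences and bounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a nonempty closed subset of a real Banach space $Y$, let $J:Z\to\mathbb R$ be lower semicontinuous and bounded below, and let $p\ge1$. Given a bounded sequence or set $A$ in $Y$, we minimize $\sup_{a\in A}\|a-z\|^p+J(z)$ over $z\in Z$. We ask which norms make this problem well-posed for generic $A$, whatever $Z$ and $J$ are. For sequences with the metric of $l_\infty(Y)$ and $p>1$, this happens exactly when $Y$ is reflexive, Kadec and strictly convex. For closed bounded sets with the Hausdorff metric, generic solvability for all $J$ is equivalent to a compactness property of quasi-Fejér sequences in $Z$. Our main result is that every separable Banach space of dimension at least two has an equivalent norm under which, for every $Z$, $J$ and $p$, the problem is well-posed on a dense $G_\delta$-family of closed bounded sets. This requires neither reflexivity nor weak compactness.

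*Keywords:* Perturbed optimization; Restricted Chebyshev center; Well-posedness; Quasi-Fejér sequence; Renorming

## 1. Introduction

Let $Y\ne\{0\}$ be a real Banach space and $Z$ a nonempty closed subset of $Y$. Let $J:Z\to\mathbb R$ be lower semicontinuous and bounded below, and let $p\ge1$. For a bounded set or family $A$ in $Y$, we write $\min_J(A,Z)$ for the problem

$$\text{minimize}\quad \sup_{a\in A}\|a-z\|^p+J(z)\quad\text{over } z\in Z. \tag{1.1}$$

When $J\equiv0$, its solutions are the restricted Chebyshev centers of $A$ in $Z$. The problem is *approximatively compact* if each minimizing sequence has a convergent subsequence, and *well-posed* if all minimizing sequences converge to one point. In either case it has a solution.

Generic solvability is well understood when $A$ is a single point. For $J\equiv0$, Stechkin [19] proved it in uniformly convex spaces and Lau [11] in reflexive Kadec spaces. Konyagin [10] showed that in every other space it fails for some $Z$; see also [4]. Perturbations $J$ were treated by Baranger [2], Bidaut [3], Cobzaş [5] and Ni [14].

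Peng, Li and Yao [17] assumed the Kadec property and strict convexity only relative to $Z$, for relatively boundedly weakly compact $Z$. Their principal example is the space $l_\infty(Y)$, with $Z$ inside the copy of $Y$ formed by the constant sequences. This is problem (1.1) for bounded sequences, and they obtain generic well-posedness when $Y$ is uniformly convex and $p>1$ [17, Examples 2.1 and 3.1]. For sets, the closest result we know is that of Li and López [12], for $J\equiv0$ and relatively weakly compact $Z$. They treat compact convex sets in strictly convex Kadec spaces, and arbitrary bounded sets in uniformly convex spaces, where the exceptional family is even $\sigma$-porous.

We ask what $Y$ must really satisfy for the conclusion of that example to hold, and whether sequences and sets give the same answer. They do not.

For sequences, we prove in Section 3 that the conclusion holds for all $Z$ and $J$, with $p>1$, if and only if $Y$ is reflexive, Kadec and strictly convex. This includes spaces for which both relative geometric hypotheses of [17] fail in $l_\infty(Y)$. It also extends the category statement of [12] for strictly convex Kadec spaces to arbitrary bounded sets.

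A small Hausdorff perturbation of a set may replace one point by a whole cluster, which is impossible in $l_\infty(Y)$. In Section 4 we use this freedom to characterize generic solvability for all $J$ by the behavior of quasi-Fejér sequences in $Z$. The criterion holds, for example, for every closed subset of $L_1[0,1]$.

In Section 5 we prove that every separable space of dimension at least two has a norm, arbitrarily close to the given one, for which (1.1) is well-posed for a generic closed bounded set. One norm serves for all $Z$, $J$ and $p\ge1$. By Konyagin's theorem, no nonreflexive space has such a norm for points.

## 2. Preliminaries

We write $\mathbf B_E$ for the closed unit ball of a Banach space $E$, and $\mathbf B=\mathbf B_Y$. A sequence $(z_n)$ is *separated* if $\inf_{m\ne n}\|z_m-z_n\|>0$. The space $Y$ is *Kadec* if $y_n\to y$ weakly and $\|y_n\|\to\|y\|$ imply $\|y_n-y\|\to0$. The set $Z$ is *relatively boundedly weakly compact* if its bounded subsets are relatively weakly compact. The letters $Z,J,p$ always have the meaning fixed in Section 1.

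Let $I$ be a set with at least two elements. Let $X=l_\infty(I,Y)$ be the space of bounded families with the supremum norm, and identify $Y$ with the constant families. Let $\mathcal B(Y)$ be the complete metric space of nonempty closed bounded subsets of $Y$ with the Hausdorff metric. For $x\in X$ and $A\in\mathcal B(Y)$ put

$$r_x(z)=\sup_{i\in I}\|x_i-z\|,\qquad r_A(z)=\sup_{a\in A}\|a-z\|.$$

For $\xi$ in either space and $\delta>0$, put

$$F_\xi(z)=r_\xi(z)^p+J(z),\qquad \varphi(\xi)=\inf_ZF_\xi,\qquad Z_J(\xi,\delta)=\{z\in Z:F_\xi(z)<\varphi(\xi)+\delta\}.$$

A property is *generic* if it holds on a dense $G_\delta$-subset.

For $\theta>0$, let $G_\theta$ consist of those $\xi$ for which some $Z_J(\xi,\delta)$ is covered by finitely many closed balls of radius $\theta$. Let $W_\theta$ consist of those for which some $Z_J(\xi,\delta)$ has diameter at most $\theta$.

**Lemma 2.1.** *The function $\varphi$ is Lipschitz on bounded sets, and $G_\theta$ and $W_\theta$ are open. The problem $\min_J(\xi,Z)$ is approximatively compact exactly on $\bigcap_nG_{1/n}$ and well-posed exactly on $\bigcap_nW_{1/n}$.*

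**Proof.** As $\xi$ ranges over a bounded set, the sets $Z_J(\xi,1)$ stay in one bounded set, since $J$ is bounded below. For $z$ in that set, the functions $\xi\mapsto F_\xi(z)$ have a common Lipschitz constant. This gives the first assertion. It also gives, for $0<\delta\le1$,

$$Z_J(\xi',\delta/2)\subseteq Z_J(\xi,\delta)\quad\text{for all }\xi'\text{ near }\xi, \tag{2.1}$$

so $G_\theta$ and $W_\theta$ are open.

On $\bigcap_nG_{1/n}$ minimizing sequences are totally bounded, and on $\bigcap_nW_{1/n}$ they are Cauchy with a common limit. Outside $G_\theta$ there is a separated minimizing sequence, and outside $W_\theta$ there is one that is not Cauchy. □

The following notions will be used for sets. Part (i) adapts the quasi-Fejér monotonicity familiar from optimization algorithms [6], with bounded sets in place of target points.

**Definition 2.1.**

(i) A sequence $(z_n)$ in $Y$ is *quasi-Fejér* if there are a nonempty open set $\mathcal U\subseteq\mathcal B(Y)$ and summable numbers $\eta_n\ge0$ such that

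$$r_A(z_{n+1})\le r_A(z_n)+\eta_n\quad\text{for all }A\in\mathcal U,\ n\in\mathbb N. \tag{2.2}$$

(ii) $Y$ has the *Fejér property with respect to* (w.r.t.) $Z$ if every quasi-Fejér sequence in $Z$ has a convergent subsequence.

(iii) $Y$ has *thin hyperboloids w.r.t.* $Z$ if, for distinct $z,w\in Z$, the function $y\mapsto\|y-z\|-\|y-w\|$ is not constant on any nonempty open subset of $Y$.

Quasi-Fejér sequences are bounded, and their subsequences are quasi-Fejér. Properties (ii) and (iii) pass to subsets of $Z$.

A strictly convex space of dimension at least two has thin hyperboloids w.r.t. itself. Indeed, suppose that the function in (iii) is constant near $y$. The convex function $\chi(t)=\|y-z+t(z-w)\|$ then satisfies $\chi(1+s)-\chi(1)=\chi(s)-\chi(0)$ for small $s>0$, so it is affine on $[0,1]$. Strict convexity puts $y$ on the line through $z$ and $w$, and this line has empty interior.

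The next example shows that the results of Section 3 cannot be obtained by checking the hypotheses of [17] in $l_\infty(Y)$.

**Example 2.1.** Let $|\cdot|$ be the norm of $l_2$, and let $P_k$ be the projection onto the first $k$ coordinates. Give $Y=l_2\times l_2$ the equivalent norm

$$\|(u,z)\|=|u|+\sum_{k\ge1}2^{-k}\max\Big\{|u-P_ku|,\ \big(|P_ku|^2+|z|^2\big)^{1/2}\Big\}.$$

At any nonzero point, the second entry of the maximum is the larger one for all large $k$.

Equality in the triangle inequality forces equality for each summand. Letting $k\to\infty$ gives equality for the Hilbert norm, so $Y$ is strictly convex. If $(u_n,z_n)\to(u,z)\ne0$ weakly and the norms converge, then each summand converges, by weak lower semicontinuity. The first summand gives $u_n\to u$, and one with large $k$ gives $z_n\to z$. Thus $Y$ is Kadec.

Put $\lambda_i=1-2^{1-i}$ and $x_i=(\lambda_ie_i,0)$. For $|z|\le1$,

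$$2\lambda_i\le\|x_i-(0,z)\|\le\lambda_i+\sum_{k<i}2^{-k}+2\sum_{k\ge i}2^{-k}=2.$$

Hence $r_x\equiv2$ on $\{0\}\times\mathbf B_{l_2}$. So $l_\infty(Y)$ is neither Kadec nor strictly convex w.r.t. $Y$ in the sense of [17, Definition 2.3].

Besides textbook results, for which we refer to [1], we need three known theorems.

**Proposition 2.1** (Preiss [18], including his mean value estimate). *A real Lipschitz function on a nonempty open convex subset of a reflexive space is Fréchet differentiable at some point. If it is not constant, the point can be chosen so that the derivative is nonzero.*

**Proposition 2.2** (Davis, Figiel, Johnson and Pełczyński [7]). *For each weakly compact subset $C$ of a Banach space $E$, there are a reflexive space $R$ and an injective bounded operator $T:R\to E$ with $C\subseteq T(\mathbf B_R)$.*

A nonempty finite set $S\subset\mathbb N$ is a *Schreier set* if $|S|\le\min S$.

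**Proposition 2.3.** *Every normalized weakly null sequence in a Banach space $E$ has a subsequence $(f_i)$ such that*

$$\Big\|\sum_{i\in S}c_if_i\Big\|\le3\Big\|\sum_ic_if_i\Big\|$$

*for all Schreier sets $S$ and finitely supported $(c_i)$, and such that one of the following holds:*

(a) *for each $\varepsilon>0$, $\ \sup_{u\in\mathbf B_{E^*}}|\{i:|u(f_i)|\ge\varepsilon\}|<\infty$;*

(b) *there is $\delta>0$ such that $\|\sum_{i\in S}c_if_i\|\ge\delta\sum_{i\in S}|c_i|$ for all Schreier sets $S$ and scalars $c_i$.*

The displayed inequality is proved by Odell [15]. The alternative is due to Rosenthal and Mercourakis; see [13, Theorem 2.4].

## 3. Minimization problems for bounded families

As in [17], we differentiate on a reflexive space supplied by Proposition 2.2. The new step is Lemma 3.3, which handles value functions that are insensitive to every finite set of coordinates.

**Lemma 3.1.** *Let $v$ be a Lipschitz function on a nonempty open convex subset $U$ of a Banach space $E$, and let $C\subseteq E$ be weakly compact. There are $u\in U$, a linear subspace $E_0\supseteq C\cup\{u\}$ and $g\in E^*$ with $\|g\|=\|g|_{E_0}\|$ for which the following holds.*

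*Let $\psi_n:E\to\mathbb R$ be convex, with $\psi_n\ge v$ on a fixed neighborhood of $u$ and $\psi_n(u)\to v(u)$. Let $y_n=z_n+s_ne$, where $z_n\in C$, $e\in E_0$ and $(s_n)$ is a bounded real sequence. Then*

$$\liminf_n\big[\psi_n(y_n)-\psi_n(u)-g(y_n-u)\big]\ge0. \tag{3.1}$$

*If $v$ is not constant, one can take $g\ne0$.*

**Proof.** Choose $u_0,u_1\in U$, with $v(u_0)\ne v(u_1)$ if possible. Apply Proposition 2.2 to $C\cup\{u_0,u_1\}$, and then Proposition 2.1 to $v\circ T$ on $T^{-1}U$. We obtain $u\in U\cap T(R)$ such that $v\circ T$ has a derivative $g_0$ at $T^{-1}u$, nonzero if $v$ is not constant.

Since $|g_0(k)|\le\operatorname{Lip}(v)\|Tk\|$, the functional $g_0\circ T^{-1}$ is bounded on $E_0=T(R)$. Let $g$ be a norm-preserving extension of it.

Put $h_n=y_n-u$. The sequence $(T^{-1}h_n)$ is bounded. So, given $\varepsilon>0$, every sufficiently small $t>0$ satisfies

$$\psi_n(u+th_n)\ge v(u+th_n)\ge v(u)+tg(h_n)-t\varepsilon\quad\text{for all }n.$$

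By convexity, $\psi_n(y_n)-\psi_n(u)\ge g(h_n)-\varepsilon+(v(u)-\psi_n(u))/t$. This proves (3.1). □

For an open ball $U\subseteq X$ and $x\in U$, let $U_x$ be the set of points of $U$ that differ from $x$ in finitely many coordinates.

**Lemma 3.2.** *Let $D\subseteq Y$ be nonempty and relatively weakly compact, let $j:D\to\mathbb R$ be bounded below, and put $m(x)=\inf_D(r_x^p+j)$. Suppose that $m$ is not constant on $U_x$. Then there are $x'\in U_x$, $i\in I$ and a norm-one $g\in Y^*$ such that every minimizing sequence $(z_n)$ for $m(x')$ satisfies*

$$r_{x'}(z_n)-g(x'_i-z_n)\to0. \tag{3.2}$$

**Proof.** Changing one coordinate at a time, we find $\bar x\in U_x$ and $i\in I$ such that $v(y)=m(\bar x^y)$ is not constant on the open ball $\{y\in Y:\bar x^y\in U\}$. Here $\bar x^y$ is $\bar x$ with its $i$th coordinate replaced by $y$. Apply Lemma 3.1 to $v$ and the weak closure of $D$. This gives $u$, $E_0$ and $g\ne0$. Put $x'=\bar x^u$.

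Given a minimizing sequence $(z_n)$, let $s_n=r_{x'}(z_n)$ and $\psi_n(y)=r_{\bar x^y}(z_n)^p+j(z_n)$. For $e\in E_0\cap\mathbf B$ we have $\psi_n(z_n+s_ne)\le\psi_n(u)$. Hence (3.1) gives

$$\liminf_n\,[g(u-z_n)-s_ng(e)]\ge0.$$

Now $g(e)$ can be arbitrarily close to $\|g\|$, while $g(u-z_n)\le\|g\|s_n$. Normalizing $g$ yields (3.2). □

**Lemma 3.3.** *Let $Z$ be relatively boundedly weakly compact, and let $U\subseteq X$ be an open ball. There are $x'\in U$, $i\in I$ and a norm-one $g\in Y^*$ such that (3.2) holds for every minimizing sequence of $\min_J(x',Z)$.*

**Proof.** Shrinking $U$, assume that $U\cap Y=\emptyset$. Let $C$ be the closed convex hull of $\bigcup_{x\in U}Z_J(x,1)$, which is weakly compact by Krein's theorem. If $\varphi$ is nonconstant on some $U_x$, apply Lemma 3.2 with $D=Z\cap C$ and $j=J$. We may therefore assume that $\varphi$ is constant on every $U_x$.

Let $x^0$ be the center of $U$. Apply Lemma 3.1 in $Y$ to $C$ and the function $v(y)=\varphi(x^0+y)$, defined where $x^0+y\in U$. Call the resulting point $u$ and the functional $f$. Put $x=x^0+u$, and define

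$$m(x')=\min_{w\in C}\{r_{x'}(w)^p+f(w)\}.$$

Let $x'\in U_x$, and let $(z_n)\subseteq Z\cap C$ be minimizing for $\min_J(x',Z)$. For $y$ near $u$,

$$\psi_n(y):=F_{x'+y-u}(z_n)\ge\varphi(x'+y-u)=v(y).$$

For $w\in C$, take $y_n=z_n+u-w$ in (3.1). The result is

$$\limsup_n\,[r_{x'}(z_n)^p+f(z_n)]\le r_{x'}(w)^p+f(w).$$

Thus $(z_n)$ is also minimizing for the convex problem $m(x')$. By Lemma 3.2, it remains to show that $m$ is not constant on $U_x$.

Let $c\in C$ attain $m(x)$. Then $r_x(c)>0$, since $x\notin Y$. Choose $t>0$ with $\tilde x=x+t(x-c)\in U$. For $w\in C$, the point $w'=(w+tc)/(1+t)$ lies in $C$, and $r_{\tilde x}(w)=(1+t)r_x(w')$. Hence

$$r_{\tilde x}(w)^p+f(w)\ge(1+t)\big(r_x(w')^p+f(w')\big)-tf(c)\ge m(x)+t\,r_x(c)^p.$$

So the weakly open sets $\{w:\|\tilde x_i-w\|^p+f(w)>m(x)\}$, $i\in I$, cover $C$. Take a finite subcover, and replace the corresponding coordinates of $x$ by those of $\tilde x$. The resulting $x'\in U_x$ satisfies $m(x')>m(x)$, since the minimum is attained. □

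The next lemma is a form of the identity [17, (3.49)].

**Lemma 3.4.** *Let $Z$ be relatively boundedly weakly compact and $p>1$. Every open ball $U\subseteq X$ contains a point $x$ such that $r_x(z_n)$ has the same limit for all minimizing sequences of $\min_J(x,Z)$.*

**Proof.** Shrink $U$ and define $C$ as in the preceding proof. Apply Lemma 3.1 with $E=X$ and $v=\varphi$, and put $x=u$. Let $(z_n)\subseteq Z\cap C$ be minimizing, with $r_x(z_n)\to b$. Taking $\psi_n(y)=F_y(z_n)$ and $y_n=z_n+e$ in (3.1), we get

$$\|e\|^p-g(e)\ge b^p-\|g\|b\quad\text{for all }e\in E_0.$$

So $b$ is the unique minimizer of $t^p-\|g\|t$ on $[0,\infty)$. Applying this to subsequences proves the lemma. □

**Theorem 3.1.** *Let $Y$ be Kadec and $Z$ relatively boundedly weakly compact. Then $\min_J(\cdot,Z)$ is generically approximatively compact, both in $X$ and in $\mathcal B(Y)$. If also $Y$ is strictly convex, and $p>1$ or $J\equiv0$, then it is generically well-posed in both spaces.*

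**Proof.** Take $x',i,g$ from Lemma 3.3. Any minimizing sequence has a subsequence with $z_n\to z$ weakly and $r_{x'}(z_n)\to b$. By (3.2),

$$\limsup_n\|x'_i-z_n\|\le b=g(x'_i-z)\le\|x'_i-z\|.$$

The Kadec property gives $z_n\to z$ in norm. Lemma 2.1 now yields the first assertion in $X$.

For the second we may assume $p>1$, since $p$ is irrelevant when $J\equiv0$. Fix $\theta>0$. Let $x$ be as in Lemma 3.4, with common limit $b$. By (2.1), there is a ball about $x$ in which every solution $z$ of every problem $\min_J(x',Z)$ satisfies $|r_{x'}(z)-b|<\theta/3$. Choose $x'$ in this ball, as close to $x$ as we wish, by Lemma 3.3.

Every solution $z$ then satisfies $g(x'_i-z)=\|x'_i-z\|=r_{x'}(z)$. By strict convexity, the vectors $x'_i-z$ lie on one ray from the origin. So the solution set has diameter at most $2\theta/3$, and approximative compactness gives $x'\in W_\theta$. Thus each $W_\theta$ is dense, and Baire's theorem applies.

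Finally, any $A\in\mathcal B(Y)$ is the range of a family indexed by $I=A\times\{0,1\}$. The map $x\mapsto\overline{\{x_i:i\in I\}}$ is $1$-Lipschitz and preserves the problem. Density in $\mathcal B(Y)$ follows, and Lemma 2.1 completes the proof. □

**Theorem 3.2.** *Fix $p\ge1$. The following are equivalent:*

(i) *$Y$ is reflexive and Kadec;*

(ii) *for all $Z$ and $J$, the problem is generically approximatively compact in $X$;*

(iii) *for all $Z$, the problem with $J\equiv0$ has a solution for a dense set of $x\in X$.*

*If $p>1$, the problem is generically well-posed in $X$ for all $Z$ and $J$ if and only if $Y$ is reflexive, Kadec and strictly convex.*

**Proof.** By Theorem 3.1, only the necessity of the conditions on $Y$ needs proof. We use Konyagin's construction [10, 4], arranged so that $Z$ has small diameter.

Suppose that (i) fails. We claim that there are $c\in Y$, a norm-one $f\in Y^*$ and a separated sequence $(u_n)$ with

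$$\|u_n\|\to1,\qquad f(u_n)\to1,\qquad\|u_n-c\|<1/8.$$

If $Y$ is not Kadec, take a separated sequence of unit vectors $v_n$ converging weakly to a unit vector $c$. Let $f$ norm $c$, and put $u_n=c+(v_n-c)/20$.

If $Y$ is not reflexive, the Bishop–Phelps theorem gives a unit vector $u^{**}\in Y^{**}\setminus Y$ that attains its norm at some norm-one $f\in Y^*$ and satisfies $\|u^{**}-c\|<1/8$ for some $c\in Y$. By local reflexivity, $u^{**}$ is the weak\* limit of a net $(u_\alpha)$ in $Y$ with $\|u_\alpha\|\to1$ and $\|u_\alpha-c\|<1/8$. For every $y\in Y$ we have $\liminf\|u_\alpha-y\|\ge d(u^{**},Y)>0$. So the required sequence can be selected inductively, and the claim follows.

Dividing by $f(u_n)$ and discarding finitely many terms, we may assume that $f(u_n)=1$ and $\|u_n-c\|<1/4$. For small $\rho>0$ and large $n_0$, the set

$$Z=\bigcup_{n\ge n_0}\big((1+1/n)u_n+\rho\mathbf B_{\ker f}\big)$$

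lies in $c+\frac13\mathbf B$. It is closed, because its pieces are uniformly far apart.

Fix $i_0\in I$. Let $x$ be near the family whose $i_0$th coordinate is $0$ and whose other coordinates equal $c$, and put $y=x_{i_0}$. For every $z\in Z$,

$$r_x(z)=\|y-z\|>1-f(y).$$

For large $n$, the points $z_n=y+(1+1/n-f(y))u_n$ belong to $Z$, and $r_x(z_n)\to1-f(y)$. So there is no solution, and (iii) fails.

If $Y$ is not strictly convex, choose $c,v$ with $\|c\|=\|c\pm v\|=1$ and $0<\|v\|<1/8$. Let $f$ norm $c$, and put $Z=c+\frac13\mathbf B_{\ker f}$. For $x$ near the family described above, both points $y+(1-f(y))(c\pm v)$ are solutions with $J\equiv0$. □

## 4. Minimization problems for bounded sets

No compactness assumption is made in this section. We use the identities $r_{A+t\mathbf B}=r_A+t$ for $t\ge0$, and $r_{\bigcup A_\lambda}=\sup_\lambda r_{A_\lambda}$. The successive choice of points below follows the pattern of the proof of Ekeland's principle [9].

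**Lemma 4.1.** *Suppose that $G_\theta$ is not dense in $\mathcal B(Y)$. Then there are a nonempty open set $\mathcal U\subseteq\mathcal B(Y)$, points $z_n\in Z$, a bounded real sequence $(\rho_n)$ and summable $\eta_n>0$ such that*

$$r_A(z_{n+1})-\rho_{n+1}\le r_A(z_n)-\rho_n+\eta_n\quad(A\in\mathcal U,\ n\in\mathbb N), \tag{4.1}$$

*and $\|z_m-z_n\|>\theta$ for $m\ne n$. If instead $W_{2\theta}$ is not dense, the same holds with the last inequality required only for $m=n+1$.*

**Proof.** Choose $A_0$ and $\varepsilon>0$ so that the closed ball of radius $2\varepsilon$ about $A_0$ misses $G_\theta$, respectively $W_{2\theta}$. Put $T=\varphi(A_0)+\varepsilon^p$. On $\{z\in Z:J(z)\le T\}$ define the bounded function

$$\rho(z)=(T-J(z))^{1/p}.$$

On this set, $F_A(z)<T$ is equivalent to $r_A(z)<\rho(z)$. Also $\rho(z)^p\le r_{A_0}(z)^p+\varepsilon^p$, so $\rho\le r_{A_0}+\varepsilon$.

Choose $z_1$ with $F_{A_0}(z_1)<T$, and write $2\gamma=\rho(z_1)-r_{A_0}(z_1)\in(0,\varepsilon]$. Let $\mathcal U$ be the open ball of radius $\gamma$ about $A_0$, and put $\eta_n=2^{-n}\gamma$. We construct $z_n$, with $\rho_n=\rho(z_n)$, so that

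$$\rho_n-r_A(z_n)\ge2\eta_n\quad(A\in\mathcal U). \tag{4.2}$$

This holds for $n=1$. Given $z_n$, define

$$t_A=\rho_n-r_A(z_n)-\eta_n\in[\eta_n,\varepsilon+\gamma],\qquad A_n=\overline{\bigcup_{A\in\mathcal U}(A+t_A\mathbf B)}.$$

The distance from $A_n$ to $A_0$ is at most $\varepsilon+2\gamma\le2\varepsilon$. Moreover $r_{A_n}(z_n)=\rho_n-\eta_n$, so $\varphi(A_n)<T$.

Since $A_n\notin G_\theta$, there is $z_{n+1}\in Z$ with $F_{A_n}(z_{n+1})<T$ at distance greater than $\theta$ from $z_1,\dots,z_n$. In the second case, where $A_n\notin W_{2\theta}$, there is such a point at distance greater than $\theta$ from $z_n$. For all $A\in\mathcal U$,

$$r_A(z_{n+1})+t_A\le r_{A_n}(z_{n+1})<\rho_{n+1}.$$

This gives (4.1), and also (4.2) for $n+1$. □

Every subsequence of the sequence in Lemma 4.1 has a further subsequence along which $\sum_k|\rho_{n_{k+1}}-\rho_{n_k}|<\infty$. By (4.1), that further subsequence is quasi-Fejér.

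The next lemma allows the Fejér property to be verified using points alone.

**Lemma 4.2.** *Suppose that $Y$ fails the Fejér property w.r.t. $Z$. Then there are a bounded separated sequence $(z_n)\subseteq Z$, a bounded sequence $(a_L)\subseteq Y$, a number $\rho>0$ and summable $\eta_n\ge0$ such that*

$$\|y-z_{n+1}\|\le\|y-z_n\|+\eta_n\quad\text{whenever }n<L\text{ and }\|y-a_L\|\le\rho. \tag{4.3}$$

**Proof.** Take a separated sequence in $Z$ satisfying (2.2). Choose $A$ and $\rho$ so that $\mathcal U$ contains the closed ball of radius $4\rho$ about $A$. By (2.2), the limit $r=\lim_nr_A(z_n)$ exists. Discarding initial terms, assume that $|r_A(z_n)-r|<\rho/2$ for all $n$ and $\sum\eta_n<\rho/2$.

Choose $a_L\in A+3\rho\mathbf B$ with $\|a_L-z_L\|>r+2\rho$. If $\|y-a_L\|\le\rho$, then $A'=A\cup\{y\}\in\mathcal U$. For $n\le L$,

$$r_{A'}(z_n)\ge r_{A'}(z_L)-\rho/2>r+\rho/2>r_A(z_n).$$

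Thus $r_{A'}(z_n)=\|y-z_n\|$ for $n\le L$, and (2.2) becomes (4.3). □

**Theorem 4.1.** *Fix $Z$ and $p\ge1$. The following are equivalent:*

(i) *$Y$ has the Fejér property w.r.t. $Z$;*

(ii) *for every $J$, the problem $\min_J(\cdot,Z)$ is generically approximatively compact in $\mathcal B(Y)$;*

(iii) *for every $J$, it has a solution for a dense family of sets in $\mathcal B(Y)$.*

**Proof.** If (ii) fails, some $G_\theta$ is not dense. Lemma 4.1 and the observation after it give a separated quasi-Fejér sequence in $Z$. So (i) implies (ii), which clearly implies (iii).

Suppose that $(z_n)\subseteq Z$ is separated and satisfies (2.2). We may take $\mathcal U$ bounded, so that $r_A(z_n)\le M$ for some $M>0$, all $A\in\mathcal U$ and all $n$. Put

$$J(z_n)=\frac1n+pM^{p-1}\sum_{k\ge n}\eta_k,$$

and put $J=M^p+J(z_1)$ elsewhere on $Z$. Every subset of $\{z_n:n\in\mathbb N\}$ is closed, so $J$ is lower semicontinuous. For $A\in\mathcal U$, the numbers $F_A(z_n)$ strictly decrease, and $F_A\ge F_A(z_1)$ on the rest of $Z$. Hence there is no solution, and (iii) fails. □

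**Theorem 4.2.** *Fix $Z$. The problem $\min_J(\cdot,Z)$ is generically well-posed in $\mathcal B(Y)$ for every $J$ and every $p\ge1$ if and only if $Y$ has both the Fejér property and thin hyperboloids w.r.t. $Z$.*

**Proof.** Assume both properties, and suppose that some $W_{2\theta}$ is not dense. The sequence from Lemma 4.1 is relatively compact, by the Fejér property and the observation after that lemma. Choose $(n_k)$ so that $z_{n_k}\to z$, $z_{n_k+1}\to w$ and $\rho_{n_k}-\rho_{n_k+1}\to\kappa$. Then $z,w\in Z$ and $\|z-w\|\ge\theta$.

For each $A\in\mathcal U$, the sequence $r_A(z_n)-\rho_n$ converges, by (4.1). Hence

$$r_A(z)-r_A(w)=\kappa\quad(A\in\mathcal U).$$

Fix $A\in\mathcal U$. The points $y$ with $A\cup\{y\}\in\mathcal U$ and $\|y-z\|>r_A(z)$ form a nonempty open set. For these $y$,

$$\max\{r_A(w),\|y-w\|\}=\|y-z\|-\kappa>r_A(w).$$

So $\|y-z\|-\|y-w\|=\kappa$ on an open set, a contradiction.

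Conversely, the Fejér property is necessary by Theorem 4.1. Suppose that $\|y-z\|-\|y-w\|=\kappa$ on a ball, where $z\ne w$ lie in $Z$. Take $p=1$, $J(z)=0$, $J(w)=\kappa$, and let $J$ be a large constant elsewhere. Then $z$ and $w$ are both solutions for every $A$ contained in that ball. □

**Example 4.1.** Let $E\ne\{0\}$ be any Banach space, $1\le q<\infty$ and $Y=L_q([0,1],E)$. Then the problem is generically well-posed in $\mathcal B(Y)$ for all $Z$, $J$ and $p$.

To see this, let $a,z,w\in Y$ and $0<t<1$. By Lyapunov's convexity theorem, there is a measurable set carrying the fraction $t$ of each of the integrals $\|a-z\|^q$, $\|a-w\|^q$ and $\|z-w\|^q$. Let $y$ equal $z$ on this set and $a$ elsewhere. Then $\|y-a\|^q=t\|a-z\|^q$, and

$$\|y-z\|^q=(1-t)\|a-z\|^q,\qquad\|y-w\|^q=(1-t)\|a-w\|^q+t\|z-w\|^q. \tag{4.4}$$

If $z\ne w$, then $\|y-z\|-\|y-w\|<(1-t)^{1/q}(\|a-z\|-\|a-w\|)$. Exchanging $z$ and $w$ gives a point satisfying the opposite strict inequality. Both points tend to $a$ as $t\to0$, so $Y$ has thin hyperboloids.

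Now suppose that (4.3) holds. Apply (4.4) to $a_L,z_n,z_{n+1}$ with a fixed small $t$. For a constant $M$ independent of $n<L$, we obtain

$$t\|z_{n+1}-z_n\|^q\le(1-t)\big(\|a_L-z_n\|^q-\|a_L-z_{n+1}\|^q\big)+M\eta_n.$$

Summing over $n<L$ and letting $L\to\infty$ gives $\sum\|z_{n+1}-z_n\|^q<\infty$. So $(z_n)$ is not separated, and Lemma 4.2 and Theorem 4.2 apply.

In contrast, $c_0$ with its usual norm fails the Fejér property w.r.t. itself. Indeed, $r_A(e_{n+1})$ does not depend on $n$ when $A\subseteq4e_1+\mathbf B$.

## 5. Minimization problems under equivalent norms

Until Theorem 5.1, the space $Y$ is separable and infinite-dimensional.

Condition (4.3) bounds the total convexity of the norm along the polygon $y-z_1,y-z_2,\dots,y-z_L$. We shall build a norm containing a list of auxiliary seminorms. A small change of $y$ will activate any prescribed one of them along a long stretch of the polygon, with a weight that does not depend on the seminorm. This will contradict the bound.

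The weighted suprema used below are modeled on Day's norm, and attaching an auxiliary convex function to each index of a supremum is the device of Deville's lemma; see [8, Section II.7 and Lemma VII.1.1]. Countable sums of seminorms were used to force convergence of sequences by Odell and Schlumprecht [16].

Given $(f_i)\subseteq Y^*$ and $\beta>0$, call a finite set $S\subset\mathbb N$ *free* if, for all signs $(\epsilon_i)_{i\in S}$, there is $h\in\beta\mathbf B$ with

$$|f_i(h)-10\epsilon_i|<1\quad(i\in S),\qquad|f_i(h)|<1\quad(i\notin S). \tag{5.1}$$

**Lemma 5.1.** *There are a normalized weak\* null sequence $(f_i)\subseteq Y^*$ and $\beta>0$ for which one of the following holds:*

(a) *singletons are free, and $\sup_{u\in\mathbf B}|\{i:|f_i(u)|\ge\varepsilon\}|<\infty$ for every $\varepsilon>0$;*

(b) *all Schreier sets are free.*

**Proof.** Choose a norm-one $f_i$ vanishing on the first $i$ terms of a dense sequence in $Y$. The sequence $(f_i)$ is weak\* null, and we may assume it separated. By Rosenthal's $l_1$ theorem, some subsequence is equivalent to the basis of $l_1$ or is weakly Cauchy. In the second case its normalized differences are weakly null, and we apply Proposition 2.3 to them.

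In all cases we obtain a normalized weak\* null sequence and a constant $\beta$ such that

$$10\sum_{i\in S}|c_i|\le\beta\Big\|\sum_ic_if_i\Big\|\quad\text{for all }(c_i)\in l_1. \tag{5.2}$$

Here either $S$ may be any Schreier set, or $S$ may be any singleton and the counting condition in (a) holds.

Define $T:Y\to c_0$ by $Ty=(f_i(y))_i$. By (5.2), no element of $l_1$ strictly separates $10\sum_{i\in S}\epsilon_ie_i$ from $T(\beta\mathbf B)$. So this vector lies in the norm closure of $T(\beta\mathbf B)$, and $S$ is free. □

Fix such $(f_i)$ and $\beta$. Let $\mathcal D$ be a countable weak\* dense subset of $\mathbf B_{Y^*}$. Let $(q_i)$ list the seminorms $\max_{g\in G}|g(\cdot)|$, for nonempty finite $G\subseteq\mathcal D$, with each one repeated infinitely often.

Consider the countably many parameters $\alpha=(N,K,\omega,\kappa)$, where $N,K\in\mathbb N$, and $\omega\in(0,1]$ and $\kappa\in[0,1]$ are rational. Define

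$$\Lambda_\alpha(y)=\sup_{N\le i_1<\dots<i_K}\ \sum_{k=1}^K\omega^k\big(|f_{i_k}(y)|+\kappa\,q_{i_k}(y)\big). \tag{5.3}$$

These are seminorms with $\Lambda_\alpha\le2K\|\cdot\|$. They include

$$\sigma_N(y)=\sup_{i\ge N}|f_i(y)|=\Lambda_{(N,1,1,0)}(y),$$

which decreases to $0$ as $N\to\infty$ for each $y$.

Given $\varepsilon_0>0$, choose positive weights $\lambda_g,\lambda_\alpha$ so small that

$$\nu(y)=\|y\|+\Big(\sum_{g\in\mathcal D}\lambda_g\,g(y)^2\Big)^{1/2}+\sum_\alpha\lambda_\alpha\Lambda_\alpha(y) \tag{5.4}$$

satisfies $\|\cdot\|\le\nu\le(1+\varepsilon_0)\|\cdot\|$. The middle term makes $\nu$ strictly convex. Below, $\|\cdot\|$ and $\mathbf B$ still refer to the original norm.

**Lemma 5.2.** *Let $R>0$, $0<\varepsilon<1$ and $N\in\mathbb N$. There is $\alpha=(N,K,\omega,\kappa)$, with $\kappa>0$, having the following property. Suppose that $m>\max\{K,N\}$, $a\in R\mathbf B$ and $P\subseteq R\mathbf B$ satisfy*

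$$\sigma_m(z)\le\varepsilon,\qquad\sigma_N(a-z)\le\sigma_m(a)+2\varepsilon\qquad(z\in P). \tag{5.5}$$

*Then, for each seminorm $q$ in the list, there are $h\in\beta\varepsilon\mathbf B$ and an index $i^*$ with $q_{i^*}=q$ such that, for every $z\in P$, the supremum defining $\Lambda_\alpha(a+h-z)$ may be restricted to tuples containing $i^*$.*

**Proof.** Choose a rational $\kappa\in(0,1]$ with $\kappa(2R+\beta)\le\varepsilon$. Put $B=2(2R+\beta)$ and $b_i=|f_i(a)|$.

In each case below we choose a free set $S\subset[m,\infty)$ containing $i^*$. We let $h$ be $\varepsilon$ times a vector given by (5.1), with signs such that $\epsilon_if_i(a)=b_i$. Neither $S$ nor $h$ will depend on $z$. For $z\in P$, write

$$\xi_i=|f_i(a+h-z)|+\kappa\,q_i(a+h-z).$$

Then $0\le\xi_i\le B$, and

$$\xi_i\ge b_i+8\varepsilon\quad(i\in S),\qquad\xi_i\le|f_i(a-z)|+2\varepsilon\quad(i\notin S). \tag{5.6}$$

*Case (a) of Lemma 5.1.* Take $\omega=1$. Choose $K$ so that, for each $u\in2R\mathbf B$, fewer than $K$ indices satisfy $|f_i(u)|\ge\varepsilon$. Choose $i^*\ge m$ with $q_{i^*}=q$, and put $S=\{i^*\}$.

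A $K$-tuple avoiding $i^*$ contains an index $i$ with $|f_i(a-z)|<\varepsilon$, so $\xi_i\le3\varepsilon$. Replacing $i$ by $i^*$ and reordering increases the sum by at least $5\varepsilon$. This proves the assertion in this case.

*Case (b) of Lemma 5.1.* Take $K\ge R/\varepsilon+1$ and a rational $\omega\in(0,1/2]$ with $2B\omega\le\varepsilon$. Put $m_0=m-1$. Given $m_k$, let $M_k=\max_{i>m_k}b_i$, which exists because $b_i\to0$.

- If $M_k>\varepsilon$, let $m_{k+1}$ be the largest $i$ with $b_i\ge M_k-\varepsilon$. Then $M_{k+1}<M_k-\varepsilon$.
- If $M_k\le\varepsilon$, choose $m_{k+1}=i^*>m_k$ with $q_{i^*}=q$, and stop.

Since $M_0\le R$, this produces a set $S=\{m_1,\dots,m_l\}$ with $m_l=i^*$ and $l\le K<m$. So $S$ is a Schreier set, hence free.

In both alternatives $b_{m_{k+1}}\ge M_k-\varepsilon$. By (5.5) and (5.6), for $0\le k<l$,

$$\xi_{m_{k+1}}\ge M_k+7\varepsilon,\qquad\xi_i\le M_k+4\varepsilon\quad(i>m_k,\ i\notin S). \tag{5.7}$$

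For $k=0$, the second inequality holds for all $i\ge N$ outside $S$, because $M_0=\sigma_m(a)$.

Let $N\le i_1<\dots<i_K$ avoid $i^*$. Since $l-1<K$, there is a first position $j$ with $i_j\notin S$. Define $k<l$ by $i_{j-1}=m_k$, taking $k=0$ if $j=1$. Replace $i_j,\dots,i_K$ by consecutive integers starting at $m_{k+1}$. By (5.7), the sum in (5.3) increases by at least

$$3\varepsilon\omega^j-B\sum_{t>j}\omega^t\ge\omega^j(3\varepsilon-2B\omega)\ge\varepsilon\omega^K.$$

So every tuple avoiding $i^*$ falls short of the supremum by at least $\varepsilon\omega^K$. □

**Lemma 5.3.** *The space $(Y,\nu)$ has the Fejér property w.r.t. $Y$.*

**Proof.** Suppose not. By Lemma 4.2, after decreasing $\rho$, there are a bounded separated sequence $(z_n)$, a bounded sequence $(a_L)$ and summable $\eta_n\ge0$ with

$$\nu(y-z_{n+1})\le\nu(y-z_n)+\eta_n\quad(n<L,\ \|y-a_L\|\le\rho). \tag{5.8}$$

*Step 1: a bound on the total convexity.* Fix $s\in(0,1/2]$ with $s\|z_n-z_j\|\le\rho/2$ for all $n,j$. For a seminorm $\phi$, put $\chi(t)=\phi(y-z+t(z-w))$ and

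$$\Delta_\phi(y;z,w)=\chi(1+s)-\chi(1)-\chi(s)+\chi(0).$$

This quantity is additive in $\phi$. Convexity of $\chi$ gives

$$\Delta_\phi\ge2s\big(\chi(0)+\chi(1)-2\chi(\tfrac12)\big)\ge0, \tag{5.9}$$

$$\Delta_\phi\ge\chi(1+s)-(1+s)\chi(1)+s\chi(0). \tag{5.10}$$

Let $n<j\le L$ and $\|y-a_L\|\le\rho/2$. Applying (5.8) at the point $y+s(z_n-z_j)$, we get

$$\Delta_\nu(y;z_n,z_j)\le\nu(y-z_n)-\nu(y-z_j)+\sum_{k=n}^{j-1}\eta_k.$$

These inequalities telescope, and $\lambda_\alpha\Delta_{\Lambda_\alpha}\le\Delta_\nu$. Hence there are constants $C_\alpha$ such that, for any indices $n_0<\dots<n_M$ and all sufficiently large $L$,

$$\sum_{k<M}\Delta_{\Lambda_\alpha}(y;z_{n_k},z_{n_{k+1}})\le C_\alpha\quad\text{whenever }\|y-a_L\|\le\rho/2. \tag{5.11}$$

From now on we use (5.11) in place of (5.8). It survives passing independently to subsequences of $(z_n)$ and $(a_L)$, and translating both by one vector.

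*Step 2: choice of subsequences.* After translating and passing to a subsequence, $(z_n)$ is basic and bounded away from zero [1, Section 1.5]. Indeed, subtract a weak limit if there is a weakly convergent subsequence, and otherwise use the Kadec–Pełczyński criterion.

Extend the coefficient functionals to a bounded sequence $(z_n^*)$ in $Y^*$. We may assume that $\lim_Lz_n^*(a_L)$ exists for each $n$ and converges as $n\to\infty$. Keep only the vectors $z_{2n}$ with $n$ large, and use a fixed small multiple of $z_{2n}^*-z_{2n+1}^*$. After relabeling, we have $c>0$ and $g_n\in\mathbf B_{Y^*}$ with

$$g_n(z_j)=c\,\delta_{nj},\qquad\lim_L|g_n(a_L)|<c/16. \tag{5.12}$$

By further diagonal selections, the limits

$$\gamma(N)=\lim_L\sigma_N(a_L),\qquad\tau(N,j)=\lim_L\sigma_N(a_L-z_j),\qquad\tau(N)=\lim_j\tau(N,j)$$

all exist. They are nonincreasing in $N$. Put $\gamma=\lim_N\gamma(N)$ and $\mu=\lim_N\tau(N)$. Since $\sigma_N(z_j)\to0$ as $N\to\infty$, we have $\lim_N\tau(N,j)=\gamma$ for each $j$.

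*Step 3: $\mu\le\gamma$.* For $N'\ge N$,

$$\sigma_N\big((1+s)(a_L-z_j)-s(a_L-z_n)\big)\ge(1+s)\sigma_{N'}(a_L-z_j)-s\,\sigma_{N'}(a_L-z_n).$$

Insert this in (5.10), and let $L$, $j$ and $N'$ tend to infinity in that order. We obtain

$$\liminf_j\liminf_L\Delta_{\sigma_N}(a_L;z_n,z_j)\ge(1+s)(\mu-\tau(N))+s(\tau(N,n)-\gamma).$$

The right side tends to $s(\mu-\gamma)$ as first $n\to\infty$ and then $N\to\infty$.

Suppose that $\mu>\gamma$. Fix $N$ so that the right side exceeds $s(\mu-\gamma)/2$ for all large $n$. We can then choose $n_0<n_1<\cdots$ inductively with

$$\liminf_L\Delta_{\sigma_N}(a_L;z_{n_k},z_{n_{k+1}})>s(\mu-\gamma)/2\quad\text{for every }k.$$

This contradicts (5.11) for $\sigma_N$. Hence $\mu\le\gamma$.

*Step 4: the contradiction.* Let $R$ bound the norms of all $a_L$ and $z_n$. Choose $0<\varepsilon<1$ with $\beta\varepsilon\le\min\{\rho/2,c/16\}$. By Step 3, there are $N$ and $j_0$ with $\tau(N,j)<\gamma+\varepsilon$ for all $j\ge j_0$. Fix $\alpha=(N,K,\omega,\kappa)$ from Lemma 5.2.

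Now let $M\in\mathbb N$ be arbitrary. Put $Q=\{j_0,\dots,j_0+M\}$, and let $P$ be the convex hull of $\{z_j:j\in Q\}$. Choose $m>\max\{K,N\}$ with $\sigma_m\le\varepsilon$ on $P$. Take $L$ so large that (5.11) holds for the indices in $Q$, and that $a=a_L$ satisfies

$$\sigma_m(a)>\gamma-\varepsilon,\qquad\sigma_N(a-z_j)<\gamma+\varepsilon,\qquad|g_j(a)|<c/16\qquad(j\in Q).$$

By convexity, (5.5) holds.

By (5.12) and weak\* density, there are $g_j'\in\mathcal D$ with

$$|g'_j(a-z_k)+c\,\delta_{jk}|<c/16\quad(j,k\in Q).$$

Apply Lemma 5.2 to $q=\max_{j\in Q}|g'_j|$, and put $y=a+h$. For $j,j+1\in Q$, let $u_j=y-\frac12(z_j+z_{j+1})$. Since $\|h\|\le c/16$, the numbers $q(y-z_j)$ and $q(y-z_{j+1})$ are at least $7c/8$, while $q(u_j)\le5c/8$. Thus

$$q(y-z_j)+q(y-z_{j+1})-2q(u_j)\ge c/2.$$

Each tuple containing $i^*$ defines in (5.3) a sum of seminorms, in which $q$ has weight at least $\omega^K\kappa$. By Lemma 5.2, these tuples suffice to compute $\Lambda_\alpha(u_j)$. Taking the supremum over them gives

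$$\Lambda_\alpha(y-z_j)+\Lambda_\alpha(y-z_{j+1})\ge2\Lambda_\alpha(u_j)+\omega^K\kappa c/2.$$

By (5.9), $\Delta_{\Lambda_\alpha}(y;z_j,z_{j+1})\ge s\omega^K\kappa c$. Since $\|y-a_L\|\le\rho/2$, (5.11) yields

$$Ms\,\omega^K\kappa c\le C_\alpha.$$

But $\alpha$ was fixed before $M$, and $M$ is arbitrary. This is a contradiction. □

**Theorem 5.1.** *Let $Y$ be a separable real Banach space of dimension at least two, and let $\varepsilon_0>0$. There is a strictly convex norm $\nu$ with $\|\cdot\|\le\nu\le(1+\varepsilon_0)\|\cdot\|$ and the following property. For every nonempty closed $Z\subseteq Y$, every lower semicontinuous $J:Z\to\mathbb R$ bounded below and every $p\ge1$, the sets $A\in\mathcal B(Y)$ for which the minimization of*

$$\sup_{a\in A}\nu(a-z)^p+J(z),\qquad z\in Z,$$

*is well-posed form a dense $G_\delta$-subset of $\mathcal B(Y)$.*

**Proof.** In infinite dimension, use the norm (5.4) and Lemma 5.3. In finite dimension, omit the last sum in (5.4); the Fejér property is then automatic. In both cases $\nu$ is strictly convex, so $(Y,\nu)$ has thin hyperboloids. Apply Theorem 4.2 and Lemma 2.1. □

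The following corollary returns to the setting of [17], where the parameter is a point of a Banach space containing $Z$. By Theorem 3.2, its analogue for $l_\infty(Y)$ fails under every equivalent norm on a nonreflexive $Y$.

**Corollary 5.1.** *Let $Y$ carry the norm of Theorem 5.1, and identify $Y$ with the constants in $L_\infty([0,1],Y)$. For all $Z\subseteq Y$, $J$ and $p\ge1$ as in that theorem, the minimization of $\|x-z\|_\infty^p+J(z)$ over $Z$ is well-posed for generic $x\in L_\infty([0,1],Y)$.*

**Proof.** Let $A(x)$ be the essential range of $x$. The map $x\mapsto A(x)$ is $1$-Lipschitz, and $\|x-z\|_\infty=r_{A(x)}(z)$. So the points of well-posedness form a $G_\delta$-set.

Countably valued functions are dense. Let $x$ take the values $y_k$ on sets $\Omega_k$ of positive measure that partition $[0,1]$. Given $\varepsilon>0$, Theorem 5.1 provides a set $A'$ with a well-posed problem at distance less than $\varepsilon$ from $A(x)$.

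Split each $\Omega_k$ into infinitely many sets of positive measure. On these, let $x'$ run through a dense sequence in $\{a\in A':\nu(a-y_k)<\varepsilon\}$. Then $A(x')=A'$ and $\|x'-x\|_\infty\le\varepsilon$. □

## 6. Concluding remarks

Taking $J\equiv0$ in Theorem 5.1 shows that, after one small renorming of a separable space of dimension at least two, each nonempty closed set contains a unique restricted Chebyshev center of the generic bounded set. The generic family depends on the closed set. This applies to $c_0$, $l_1$ and $C[0,1]$.

The generic conclusions in $\mathcal B(Y)$ also hold among closed bounded convex sets. Indeed, taking the closed convex hull is a continuous retraction of $\mathcal B(Y)$ that preserves $r_A$.

Our construction needs separability to list the seminorms $q_i$, although Example 4.1 includes many nonseparable spaces. We do not know whether every Banach space has an equivalent norm with the Fejér property. Also, the sets $A_n$ in Lemma 4.1 have nonempty interior, so the proof does not apply within the compact sets. Whether Theorem 5.1 has an analogue for generic compact sets is left open.
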